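# Optimal recovery of the Wishart matrix hidden in an elliptical sample

Claude

*Autonomous unpublished manuscript*

**Abstract**—A centered complex elliptically symmetric (CES) sample is a Gaussian sample whose vectors have been rescaled by unknown factors. Drašković and Pascal computed, in fixed dimension, how close Tyler's estimator comes to the sample covariance matrix (SCM) of these unobserved Gaussian vectors. We determine how close any estimator can come. For $N$ observations in dimension $m$, put $r=\min(m,N)$ and $c=r/N$. Over all scatter matrices and radial laws, the minimax mean squared affine-invariant distance to the hidden SCM, taken up to scale, is $(1+O(1/r))\,c/(1-c+c^2/3)$ as $r\to\infty$. It is thus at most $3+o(1)$, even when $N<m$. Affine equivariant estimators, Tyler's included, cannot asymptotically beat $c/(1-c)$ for fixed $c<1$. We also introduce a tuning-free fixed-point estimator that exists for all $m,N\ge2$. When $m/N$ is bounded away from zero, it is asymptotically minimax. In that regime it recovers every Gaussian vector, up to a common factor, with relative error $O(\sqrt{\log N/N})$ with high probability, whatever the positive definite scatter matrix.

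**Index Terms**—Covariance matrix estimation, CES distributions, Gaussian cores, Tyler's estimator, minimax risk

## I. INTRODUCTION

Much of the theory of adaptive filtering, detection and principal components concerns the SCM of $N$ Gaussian vectors in dimension $m$, which follows a Wishart law. Heavy-tailed data such as radar clutter are better described by CES distributions [3]. A centered CES sample consists of Gaussian vectors, its *Gaussian cores*, multiplied by unknown positive factors. Reconstructing the SCM of the cores would make the Gaussian theory available again.

Drašković and Pascal [1], [4] studied Tyler's estimator [2] from this angle. For fixed $m$, they found that its asymptotic variance around the hidden SCM is about $m$ times smaller than around the scatter matrix. Comparisons with the Gaussian SCM are also known when $m/N\to0$ [5] and when $m/N$ has a limit in $(0,1)$ [6], [7]. Error bounds of the Gaussian order hold once $N$ exceeds a constant multiple of $m$ [8].

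Tyler's estimator requires $N>m$. Its regularized versions [9]–[11] do not, but they need a tuning parameter, and their comparison with Gaussian matrices assumes a controlled spectrum. When $N\le m$, every statistic invariant under all linear changes of coordinates is constant [13], which suggests that such assumptions are needed.

We ask how well the hidden SCM can be recovered when nothing is known about the scatter matrix or the radial law. Theorem III.1 gives the minimax risk, with its exact leading constant, for every ratio $m/N$. This risk has no singularity at $N=m$: the blow-up of Tyler's estimator there comes from affine equivariance. Theorem III.2 shows that a parameter-free modification of Tyler's equation attains the minimax risk when $m/N$ is bounded away from zero, and gives its asymptotic error at every scatter matrix.

Several ingredients come from earlier work.

- Minimaxity through the triangular group goes back to James and Stein [15] and the Hunt–Stein theory [16]. Gerard and Hoff [17] applied it to separable covariances.
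- Lemma III.1 is an instance of the group move of Liu and Sabatti [18].
- In the matrix normal model, Franks *et al.* [14] showed that the rate for one factor saturates as the other grows, and matched it up to logarithms by discarding coordinates. That device can also be applied to Tyler's estimator, but it does not identify the optimal risk.
- Tyler's weights are treated variationally in [6], and eigenvalue shrinkage is placed inside Tyler's iteration in [12].

Section II sets out the model and the tools. Section III states, discusses and proves the two theorems. Section IV evaluates the formulas, and Section V concludes.

We write $^H$ for the conjugate transpose, $^+$ for the pseudo-inverse and $\preceq$ for the Loewner order. For $v\in\mathbb R^N$, $\|v\|$ is the Euclidean norm, $D_v=\operatorname{diag}(v)$, $e^v=\exp D_v$ and $A[v]=v^TAv$. The projector onto $\mathcal H=\{t\in\mathbb R^N:\sum_n t_n=0\}$ is $\Pi$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. Constants $C$ may change from line to line. Throughout, $m,N\ge2$, $r=\min(m,N)$ and $c=r/N$.

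## II. BACKGROUND

### A. CES samples and Gaussian cores

Let $X=[x_1,\dots,x_N]$ have independent $\mathbb CN(0,M)$ columns, with $M$ positive definite. We observe $Z=[z_1,\dots,z_N]$ and wish to recover $S$, where

$$Z=Xe^{\theta/2},\qquad S=\frac1N XX^H. \tag{1}$$

The random vector $\theta\in\mathbb R^N$ may depend on $X$ in any way. Every centered CES sample with scatter matrix $M$ and no atom at the origin has this form, and $S$ is the SCM considered in [1]. The sample is *compound-Gaussian* when the $\theta_n$ are i.i.d. and independent of $X$.

### B. Tyler's estimator

For $N>m$, Tyler's estimator is defined up to scale by

$$\widehat M_{FP}=\frac mN\sum_{n=1}^N\frac{z_nz_n^H}{z_n^H\widehat M_{FP}^{-1}z_n}. \tag{2}$$

It does not depend on $\theta$. It is *affine equivariant*: replacing $Z$ by $gZ$, with $g$ invertible, turns it into a positive multiple of $g\widehat M_{FP}g^H$.

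### C. Distance and minimax risk

The scale of $S$ is not identifiable, so we use the affine-invariant distance between shapes. If $B,B'\succeq0$ have the same range and $\mu_j$ are the nonzero eigenvalues of $B^+B'$, put

$$d^2(B,B')=\min_{\sigma>0}\sum_j\log^2(\sigma\mu_j).$$

Put $d=\infty$ if the ranges differ. The distance is preserved by $B\mapsto gBg^H$ for injective $g$. The minimax risk is

$$\mathcal R(m,N)=\inf_{\widehat S}\ \sup\ E\,d^2(\widehat S(Z),S),$$

where the supremum is over $M$ and all joint laws allowed in (1).

The positive definite $r\times r$ matrices modulo scalars form a Hadamard manifold with distance $d$. A tangent vector $V$ at $B$ has squared norm $\operatorname{tr}[(B^{-1}V)^2]-(\operatorname{tr}B^{-1}V)^2/r$, and a curve has covariant acceleration $\ddot B-\dot BB^{-1}\dot B$. We use three standard facts [19], [20].

- **(G1)** The Riemannian logarithm $\log_B$ is smooth and 1-Lipschitz, and $\|\log_BB'\|=d(B,B')$.
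- **(G2)** The gradient of $\frac12d^2(B,\cdot)$ has norm $d$, and its Hessian has eigenvalues in $[1,1+Cd]$.
- **(G3)** A law with finite second moment has a unique barycenter $\bar B$, which minimizes the mean squared distance. The mean of $\log_{\bar B}$ under that law is zero.

### D. Probabilistic tools

Let $U$ be a Haar unitary $N\times N$ matrix.

- **(P1)** (Brascamp–Lieb [21].) Under a density proportional to $e^{-f}$ with $\nabla^2f\succ0$, $\operatorname{Var}\phi\le E\,(\nabla^2f)^{-1}[\nabla\phi]$.
- **(P2)** ([22].) If $\phi(U)$ is $\ell$-Lipschitz in Frobenius norm, then $\Pr(|\phi-E\phi|>x\ell)\le2e^{-Nx^2/C}$. For smooth $\phi$, $\operatorname{Var}\phi\le CN^{-1}E\|\nabla\phi\|^2$.
- **(P3)** (Amenability [16].) The group of lower triangular matrices with positive diagonal carries random elements $A_j$ such that, for each fixed $g$ in the group, the total variation distance between $A_jg$ and $A_j$ tends to zero.

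Finally, let $P$ be a uniformly random projector of rank $k$ in $\mathbb C^N$. Then $P_{nn}\sim\mathrm{Beta}(k,N-k)$, with $P_{nn}=1$ if $k=N$. Given $P_{nn}$, the rest of row $n$ is uniform on a sphere of squared radius $P_{nn}(1-P_{nn})$. Hence, for $n\ne l$ and fixed $p$,

$$E|P_{nl}|^2=\frac{k(N-k)}{N(N^2-1)},\qquad \Big\|P_{nn}-\frac kN\Big\|_p\le\frac{C\sqrt k}N,\qquad \big\||P_{nl}|^2\big\|_p\le\frac{Ck}{N^2}. \tag{3}$$

## III. MAIN CONTRIBUTION

### A. The smallest possible distance to the hidden SCM

**Theorem III.1** *There are absolute constants $C$ and $r_0$ with the following properties.*

*(i) The first inequality below holds for all $m,N\ge2$, and the second for $r\ge r_0$:*

$$\frac{c}{1-c+c^2/3+C/r}\ \le\ \mathcal R(m,N)\ \le\ \frac{c}{1-c+c^2/3}\Big(1+\frac Cr\Big). \tag{4}$$

*Moreover, $\mathcal R(m,N)=\mathcal R(N,N)$ whenever $m\ge N$.*

*(ii) If $N>m$, every affine equivariant estimator has maximal risk at least*

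$$\frac{c}{1-c+C/m}. \tag{5}$$

*Both lower bounds hold already over compound-Gaussian samples.*

**Remark III.1**

- For fixed $m$, the theorem of [1] gives $Nd^2(\widehat M_{FP},S)$ a limit law with mean $(m^2-1)/m$. By (4), no estimator improves on this value, in the minimax sense, by more than a factor $1+O(1/m)$.
- The risk of Tyler's estimator does not depend on $M$ or $\theta$, so (5) applies to it at every $M$. For fixed $c<1$ it asymptotically exceeds the optimum by a factor of at least $1+c^2/(3-3c)$, which is unbounded as $c\to1$.
- For $m\ge N$, one has $d(Ze^{-t}Z^H,S)=\|\Pi(t-\theta)\|$. The value $3$ then corresponds to a mean squared error of $3/N$ per centered $\theta_n$.
- The supremum includes arbitrarily ill-conditioned $M$. Smaller classes may have smaller risk.

### B. A self-regularized fixed-point estimator

The upper bound in (4) is attained by a posterior barycenter. A simpler estimator is available. For $B\succeq0$ of rank $r$, with nonzero eigenvalues $\lambda_k(B)$, define

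$$\Omega(B)=\frac{N-r}N B^++\frac2N\sum_{k=1}^r\big(B+\lambda_k(B)I\big)^{-1},$$

and replace (2) by

$$\widehat M=\frac1N\sum_{n=1}^N\widehat w_nz_nz_n^H,\qquad \widehat w_n=\frac{r}{z_n^H\Omega(\widehat M)z_n}. \tag{6}$$

Its error depends on the spread of the nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of $S$, measured by

$$\omega=\frac1r\sum_{j=1}^r\delta_j^2,\qquad \delta_j=\frac1r\sum_{l=1}^r\frac{\lambda_j-\lambda_l}{\lambda_j+\lambda_l}.$$

**Theorem III.2** *(i) For all $m,N\ge2$, almost surely, (6) has a solution with the same range as $Z$, unique up to a positive factor. Iterating (6) from $ZZ^H$ converges to it after trace normalization.*

*Now fix $c_0>0$ and let $N\to\infty$ with $m\ge c_0N$. The following hold uniformly in $m$, $M$ and the law of $\theta$.*

*(ii) With probability at least $1-N^{-20}$ for large $N$, there is $\sigma>0$ such that*

$$\max_n\big|\log(\sigma\widehat w_ne^{\theta_n})\big|\le\varepsilon_N:=C(c_0)\sqrt{\frac{\log N}N}.$$

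*In particular, $e^{-\varepsilon_N}S\preceq\sigma\widehat M\preceq e^{\varepsilon_N}S$.*

*(iii) One has $\omega\le1/3$ and*

$$d^2(\widehat M,S)=(1+o_P(1))\,\frac{c\,(1-c+c^2\omega)}{\big(1-c+c^2(1-\omega)/2\big)^2}. \tag{7}$$

*(iv) The estimator is asymptotically minimax: $E\,d^2(\widehat M,S)\le\mathcal R(m,N)+o(1)$.*

**Remark III.2**

- The matrix $\Omega$ mixes diagonally loaded inverses whose loading levels are the eigenvalues themselves. The estimator is unitarily equivariant and, up to scale, free of $\theta$.
- The ratio in (7) increases with $\omega$ and equals the minimax value at $\omega=1/3$. For fixed $c\in(0,1)$ and large $N$, $\widehat M$ has smaller risk than Tyler's estimator at every $M$.
- By (ii), all nonzero eigenvalues of $\sigma\widehat M$ match their Wishart counterparts within a factor $e^{\pm\varepsilon_N}$. So do all forms $p^H(\sigma\widehat M+\gamma I)^{-1}p$ with $\gamma>0$.
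- For $m>N$, $\widehat M$ is singular, as $S$ is. It is meant to replace the SCM as the input of a Gaussian method.

### C. Proof of Theorem III.1

We express the risk as a variance under a log-concave law, then bound this variance from both sides. Two cases are treated together.

- *Triangular case:* $\mathcal G$ is the group of complex lower triangular $r\times r$ matrices with positive diagonal, and $(a_1,\dots,a_r)=(2,\dots,2,N-r+1)$.
- *Affine case:* $r<N$, $\mathcal G=GL_r(\mathbb C)$, and $(a_1,\dots,a_r)=(0,\dots,0,N)$.

In both cases $\sum a_k\le2N$ and $\sum ka_k=rN$.

**Step 1: a log-concave law.** For an $r\times N$ matrix $Y$, let $Y_k$ consist of its first $k$ rows, and let $Y_{k,J}$ be the square submatrix of $Y_k$ with columns in $J$. Suppose all $Y_{k,J}$ are invertible, and put

$$f_Y(t)=r\sum_nt_n+\sum_ka_k\log\det(Y_ke^{-t}Y_k^H).$$

This function is unchanged when a constant is added to $t$. By the Cauchy–Binet formula, the $k$th determinant is $\sum_J|\det Y_{k,J}|^2\exp(-\sum_{n\in J}t_n)$. Hence the Hessian of $f_Y$ is positive definite on $\mathcal H$.

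For $t\in\mathcal H$, the sum of the $k$ largest entries of $-t$ is concave in $k$, vanishes at $k=0$ and $k=N$, and has maximum at least $\|t\|_\infty$. It is thus at least $\|t\|_\infty/N$ for $0<k<N$, and

$$f_Y(t)\ge\frac{\|t\|_\infty}N+\sum_ka_k\min_J\log|\det Y_{k,J}|^2. \tag{8}$$

So $\pi_Y(dt)\propto e^{-f_Y(t)}dt$ is a probability law on $\mathcal H$ with exponential tails.

**Lemma III.1** *Let $Y$ be standard complex Gaussian. There is a random $(g,t)\in\mathcal G\times\mathcal H$ such that $t$ has law $\pi_Y$ given $Y$, and $Y'=gYe^{-t/2}$ is standard complex Gaussian.*

*Proof:* Let $\gamma=(g,t)$ act by $\gamma Y=gYe^{-t/2}$, with Jacobian $\operatorname{Jac}(\gamma)=|\det g|^{2N}$. Let $\nu$ be a left Haar measure on $\mathcal G\times\mathcal H$, $\Delta$ its modular function and $\varphi$ the Gaussian density. Given $Y$, draw $\gamma$ from

$$\varphi(\gamma Y)\operatorname{Jac}(\gamma)\,\nu(d\gamma)/\zeta(Y),$$

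where $\zeta(Y)$ is the normalizing constant.

Write $Ye^{-t}Y^H=BB^H$ in Cholesky form. In the triangular case, left Haar measure on $\mathcal G$ is $\prod_jg_{jj}^{1-2j}dg$, and $g\mapsto gB$ has Jacobian $\prod_jB_{jj}^{2(r-j)+1}$. Integrating out $g$ therefore leaves a finite multiple of

$$\prod_jB_{jj}^{-2(N+r+1-2j)}=e^{-f_Y(t)}.$$

In the affine case it leaves a finite multiple of $|\det B|^{-2N}=e^{-f_Y(t)}$. Thus $\zeta(Y)<\infty$ and $t\sim\pi_Y$.

We have $\zeta(\gamma Y)=\zeta(Y)/(\operatorname{Jac}(\gamma)\Delta(\gamma))$. The density of $\gamma Y$ at a point $y$ is therefore

$$\varphi(y)\int\frac{\varphi(\gamma^{-1}y)}{\zeta(\gamma^{-1}y)}\nu(d\gamma)=\frac{\varphi(y)}{\zeta(y)}\int\varphi(\gamma^{-1}y)\operatorname{Jac}(\gamma^{-1})\Delta(\gamma^{-1})\,\nu(d\gamma)=\varphi(y),$$

by the inversion formula for Haar measure. ∎

Put $S(t)=Ye^{-t}Y^H$, let $\bar S(Y)$ be its barycenter under $\pi_Y$, and let

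$$\varrho=E\,d^2(\bar S(Y),S(t)),$$

with $(Y,t)$ as in the lemma. The barycenter exists because $d(S(t),S(0))\le\sqrt r\|t\|_\infty$.

**Step 2: reduction to $\varrho$.** We show that $\mathcal R(m,N)=\varrho$ in the triangular case. We also show that, in the affine case, $\varrho$ bounds from below the maximal risk of every affine equivariant estimator.

Take the triangular case with $m\le N$. For $g\in\mathcal G$ and $u\in\mathbb R^N$, the functions $f_{gYe^{u/2}}(t)$ and $f_Y(t-u)$ differ by a constant. Hence $\bar S(gYe^{u/2})=g\bar S(Y)g^H$ modulo scalars. Since $M$ has a Cholesky factor in $\mathcal G$, the estimator $\bar S(Z)$ has constant risk

$$E\,d^2(\bar S(Y'),Y'Y'^H)=E\,d^2(\bar S(Y),S(t))=\varrho.$$

Conversely, draw $A=A_j$ as in (P3) and $\theta$ uniformly on $[-j,j]^N$, independently of each other and of $(Y,g,t)$. Take $X=AY'$. Given $A$, the sample is compound-Gaussian, and

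$$Z=(Ag)Ye^{(\theta-t)/2},\qquad S\propto(Ag)S(t)(Ag)^H.$$

By dominated convergence, the total variation distance between $(Y,t,Ag,\theta-t)$ and $(Y,t,A,\theta)$ tends to zero. Under the latter law, $t\sim\pi_Y$ given $(Y,A,\theta)$. For every $\tau>0$, any estimator, even a randomized one, therefore has maximal risk at least

$$E\inf_B\int\min\{\tau,d^2(B,S(t))\}\,\pi_Y(dt). \tag{9}$$

As $\tau\to\infty$, near-minimizers $B$ have a subsequence that converges or goes to infinity. In both cases Fatou's lemma shows that the infimum increases to the untruncated minimum. So (9) tends to $\varrho$.

In the affine case take $A=I$. Equivariance removes $g$ from the loss, and the same argument applies.

Now let $m>N$, and let $Z_N$ and $X_N$ denote the first $N$ rows. A Hermitian matrix with the range of $Z$ is obtained from its leading $N\times N$ block by congruence with $ZZ_N^{-1}$. This preserves $d$, so $\mathcal R(m,N)\le\mathcal R(N,N)$.

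For the converse, draw $X_N$ and $\theta$ as above. Append the rows $VX_N+\epsilon\Xi$, where $V$ and $\Xi$ are independent standard Gaussian matrices. Given $A$ and $V$, this is an admissible compound-Gaussian model. The additional observations amount to $V+\epsilon\Xi X_N^{-1}$, which becomes independent of $(X_N,\theta)$ in total variation as $\epsilon\to0$. They then serve only as a randomization, so (9) still holds.

**Step 3: moments.** In Steps 3–5, expectations refer to the joint law of $(Y,t)$. Let

$$P_k=e^{-t/2}Y_k^H(Y_ke^{-t}Y_k^H)^{-1}Y_ke^{-t/2}.$$

By Lemma III.1, each $P_k$ with $a_k>0$ is a uniformly random projector. Differentiating $f_Y$ gives its gradient $s$ and Hessian $L$:

$$s_n=r-\sum_ka_k(P_k)_{nn},\qquad L=\sum_ka_kL_{P_k},$$

where

$$L_P[v]=\sum_{n<l}|P_{nl}|^2(v_n-v_l)^2=\|(I-P)D_vP\|_F^2. \tag{10}$$

By (3), $EL=\mathcal I\,\Pi$ with $\mathcal I=\sum_ka_kk(N-k)/(N^2-1)$. In the triangular case,

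$$\mathcal I=\frac{rN(N-r)+(r^3-r)/3}{N^2-1}=r\Big(1-c+\frac{c^2}3\Big)+O(1). \tag{11}$$

In the affine case, $\mathcal I=r(1-c)+O(1)$.

Write $P=P_r$ and $h_n=P_{nn}$. The map $t\mapsto S(t)$ pulls the Riemannian metric back to the matrix

$$G_{nl}=|P_{nl}|^2-h_nh_l/r. \tag{12}$$

It annihilates constant vectors, and $0\preceq G\preceq D_h\preceq I$ because $D_h-G=L_P+hh^T/r$. Also

$$T:=E\operatorname{tr}G=\frac{r^2-1}{N+1}\asymp rc.$$

From (3), for fixed $p$ and $n\ne l$,

$$\|h_n-c\|_p\le\frac{Cc}{\sqrt r},\quad \|s_n\|_p+\|L_{nn}-\mathcal I\|_p\le C\sqrt r,\quad \|L_{nl}\|_p\le Cc,\quad \|G_{nl}\|_p\le\frac{Cr}{N^2}. \tag{13}$$

The off-diagonal terms of $E\operatorname{tr}(LG)$ thus sum to $O(rc)$. On the diagonal, $\operatorname{Cov}(L_{nn},h_n^2)=O(c^2)$ and $EL_{nn}=\mathcal I+O(1)$. Consequently

$$E\operatorname{tr}(LG)=(\mathcal I+O(1))\,T. \tag{14}$$

**Step 4: lower bound.** Let $\phi(t)$ be smooth, unchanged by adding constants to $t$, and of polynomial growth together with its gradient. Integration by parts gives $\int\partial_n\phi\,d\pi_Y=\int s_n\phi\,d\pi_Y$.

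Put $\Phi(t)=\frac12d^2(\bar S(Y),S(t))$. Along the $n$th coordinate, the covariant acceleration of $S(t)$ is $(h_n-1)\partial_nS(t)$. By (G2),

$$\partial_n^2\Phi\ge G_{nn}+(h_n-1)\partial_n\Phi.$$

Sum over $n$, use $\sum_n\partial_n\Phi=0$, and integrate by parts. This yields $E[(s-h)^T\nabla\Phi]\ge T$. Since $|v^T\nabla\Phi|^2\le2\Phi\,G[v]$, the Cauchy–Schwarz inequality gives

$$\varrho\ge T^2/E\,G[s-h]. \tag{15}$$

To evaluate the denominator, differentiate the projector:

$$\partial_n|P_{nl}|^2=(2h_n-1-\mathbf 1_{n=l})|P_{nl}|^2,\qquad \partial_nh_l=|P_{nl}|^2-\mathbf 1_{n=l}h_l.$$

With $\eta=\|h\|^2/r$, it follows that

$$\sum_n\partial_nG_{nl}=(2-1/r)(Gh)_l-(1-1/r)h_l(h_l-\eta).$$

A second integration by parts gives $E\,G[s]=E\operatorname{tr}(LG)+E\sum_{n,l}s_l\,\partial_nG_{nl}$. Therefore

$$E\,G[s-h]=E\operatorname{tr}(LG)+E\Big\{G[h]-\frac1rs^TGh-\Big(1-\frac1r\Big)\sum_lh_ls_l(h_l-\eta)\Big\}.$$

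Let $\alpha=\sum_nh_ns_n^2$ and $\beta=\sum_nh_n(h_n-\eta)^2$. Since $G\preceq D_h$ and $G$ annihilates constants, the expression in braces is at most $\beta+\sqrt{\alpha\beta}$. As $\eta$ is the $h$-weighted mean of $h$, we have $\beta\le\sum_nh_n(h_n-c)^2$. By (13), $E\alpha\le Cr^2$ and $E\beta\le Cc^2$, so the braces contribute at most $CT$.

With (14) and (15), we obtain

$$\varrho\ge T/(\mathcal I+C).$$

The two values of $\mathcal I$ give (5) and the lower bound in (4).

**Step 5: upper bound.** We are now in the triangular case. Apply (P1) to each coordinate of $\log_{\bar S}S(t)$. By (G1) and (G3),

$$\varrho\le E\operatorname{tr}(L^+G). \tag{16}$$

**Lemma III.2** *For $r\ge r_0$ there are random $y_n\ge0$ with $\|y_n\|_2\le C/r$ such that $L^+[u]\le\sum_ny_nu_n^2$ for all $u\in\mathcal H$.*

*Proof:* Fix $k\le r$ with $3\le k\le N/2$. Put $w_{nl}=|(P_k)_{nl}|^2$, and let $q_n$ be the $\lceil N/4\rceil$th smallest of the $w_{nl}$, $l\ne n$. For $n\ne n'$, at least $N/3$ indices $l\notin\{n,n'\}$ satisfy both $w_{nl}\ge q_n$ and $w_{n'l}\ge q_{n'}$. For each of them,

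$$\min(q_n,q_{n'})(v_n-v_{n'})^2\le2w_{nl}(v_n-v_l)^2+2w_{n'l}(v_{n'}-v_l)^2.$$

Summing over $l,n,n'$ gives

$$\sum_{n,n'}\min(q_n,q_{n'})(v_n-v_{n'})^2\le24L_{P_k}[v].$$

For $u\in\mathcal H$ we have $u^Tv=N^{-1}\sum_{n,n'}u_n(v_n-v_{n'})$. By Cauchy–Schwarz,

$$L_{P_k}^+[u]=\sup_v\frac{(u^Tv)^2}{L_{P_k}[v]}\le\sum_ny_n^{(k)}u_n^2,\qquad y_n^{(k)}=\frac{24}N\Big(\frac1{q_n}+\frac1N\sum_{n'}\frac1{q_{n'}}\Big).$$

The vector $(w_{nl})_{l\ne n}$ is distributed as $b(1-b)(\xi_l/\sum_i\xi_i)_l$, with $b\sim\mathrm{Beta}(k,N-k)$ independent of the i.i.d. standard exponentials $\xi_l$. The $\lceil N/4\rceil$th smallest $\xi_l$ lies below $x$ with probability at most $(16x)^{N/4}$, so its inverse is bounded in $L^4$ for $N\ge20$. Also $\|\sum_i\xi_i\|_4\le CN$ and $\|1/(b(1-b))\|_2\le CN/k$. Hence $\|y_n^{(k)}\|_2\le CN/k$.

If $r\le N/2$, then $L\succeq\frac N2L_{P_r}$, and we take $y=2y^{(r)}/N$. Otherwise $L\succeq\sum_{k\in\mathcal K}L_{P_k}$, where $\mathcal K$ is the set of integers in $[N/4,N/2]$. Convexity of the matrix inverse then allows $y=|\mathcal K|^{-2}\sum_{k\in\mathcal K}y^{(k)}$. ∎

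Let $\mathcal E=L-\mathcal I\Pi$, with columns $\mathcal E_n$. Then

$$L^+=\frac2{\mathcal I}\Pi-\frac1{\mathcal I^2}L+\frac1{\mathcal I^2}\mathcal EL^+\mathcal E. \tag{17}$$

Since $G$ annihilates constants, $G_{nn}\le h_n^2$ and $G\preceq D_h$,

$$G[\mathcal E_n]\le2(L_{nn}-\mathcal I)^2h_n^2+2\sum_{l\ne n}h_lL_{nl}^2.$$

By (13), the right side has $L^2$ norm at most $Crc^2$. Lemma III.2 gives

$$E\operatorname{tr}(L^+\mathcal EG\mathcal E)\le\sum_nE\,y_nG[\mathcal E_n]\le CNc^2\le CT.$$

Combining this with (14), (16) and (17), we get $\varrho\le T/\mathcal I+CT/\mathcal I^2$. By (11), this is the upper bound in (4). ∎

### D. Proof of Theorem III.2

**Step 1: a convex formulation.** Let $\lambda_1(t)\ge\dots\ge\lambda_r(t)$ be the nonzero eigenvalues of $Ze^{-t}Z^H$, and put

$$F(t)=r\sum_nt_n+(N-r)\sum_j\log\lambda_j(t)+\sum_{j,l}\log\big(\lambda_j(t)+\lambda_l(t)\big).$$

This function is unchanged when a constant is added to $t$, and

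$$\partial_nF=r-e^{-t_n}z_n^H\Omega(Ze^{-t}Z^H/N)z_n.$$

Solutions of (6) therefore correspond to critical points, through $\widehat w_n=e^{-t_n}$. Changing $\theta$ only translates $F$ and adds a constant, so we may take $\theta=0$.

The law of $X^HX$ is unitarily invariant. We may thus write $X^HX=Q^H\Lambda Q$, where $\Lambda$ is diagonal with entries $\lambda_j(0)$ and $Q$ consists of the first $r$ rows of an independent Haar matrix $U$. Put $Y=\Lambda^{1/2}Q$ and $W=Ye^{-t}Y^H$. Then

$$F(t)=r\sum_nt_n+(N-r)\log\det W+\log\det(W\otimes I+I\otimes W). \tag{18}$$

The last matrix equals $\tilde Ye^{-\tilde t}\tilde Y^H$, where $\tilde Y=[Y\otimes I,\ I\otimes Y]$ and $\tilde t$ repeats each $t_n$ exactly $2r$ times. Both log-determinants thus have Hessians of the form (10), and $F$ is convex.

Let $P$ and $P'$ be the projectors in (10) at $t$ and $t'$, and let $V=e^{(t-t')/2}$. Since $V$ maps the range of $P$ onto that of $P'$ and commutes with $D_v$,

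$$(I-P')D_vP'=(I-P')V\,(I-P)D_vP\,V^{-1}P'.$$

The same identity holds for $\tilde Y$. Hence

$$\nabla^2F(t')\preceq e^{2\|t-t'\|_\infty}\nabla^2F(t). \tag{19}$$

Put $p_{jl}=\lambda_j/(\lambda_j+\lambda_l)$ and $R_l=Q^H\operatorname{diag}(p_{1l},\dots,p_{rl})Q$. Each $R_l$ is a principal block of $\tilde Y^H(\tilde Y\tilde Y^H)^{-1}\tilde Y$. If $\nabla^2F(0)[v]=0$, then (10) shows that $D_v$ commutes with $R_l$, hence with $X^HX$. Almost surely $X^HX$ has no zero entry, so $v$ is constant. By (19), $F$ is strictly convex on $\mathcal H$.

Next, $\lambda_j(t)+\lambda_l(t)$ is within a factor 2 of its larger term, and $\lambda_1(t)\cdots\lambda_k(t)$ is at least the $k$th leading minor of $W$. Therefore $F(t)-F(0)\ge f_Q(t)-r^2\log2$, where $f_Q$ has the triangular weights. By (8), for $t\in\mathcal H$,

$$F(t)-F(0)\ge\frac{\|t\|_\infty}N-2N\chi-r^2\log2,\qquad \chi=\max_{k,J}\log|\det Q_{k,J}|^{-2}. \tag{20}$$

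So $F$ has a unique critical point $\hat t$ in $\mathcal H$.

The log-determinants in (18) are concave in the weights $w_n=e^{-t_n}$. Replacing them by their tangent plane and minimizing over $w$ gives exactly one iteration of (6). Each iteration thus strictly decreases $F$ away from the minimizer. The iteration is continuous and homogeneous, and sublevel sets are compact modulo scale, so every limit point is the minimizer. This proves (i).

**Step 2: derivatives at zero.** From now on we condition on $\Lambda$, and constants may depend on $c_0$. Let $s=\nabla F(0)$, $K=\nabla^2F(0)$ and $P=Q^HQ$, and define $G$ from $P$ by (12).

Differentiating (18) gives $s_n=-\sum_{j=1}^Nb_j|U_{jn}|^2$, where $b_j=N-r+r\delta_j$ for $j\le r$ and $b_j=-r$ otherwise. Since $\sum_j\delta_j=0$,

$$\sum_jb_j=0,\qquad\|b\|_\infty\le N,\qquad\|b\|^2=rN^2(1-c+c^2\omega). \tag{21}$$

The vector $(|U_{jn}|^2)_j$ consists of i.i.d. exponentials divided by their sum, and is independent of that sum. Hence

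$$Es_n=0,\qquad Es_n^2=\frac{\|b\|^2}{N(N+1)},\qquad Es_n^4\le\frac{C\|b\|^4}{N^4}. \tag{22}$$

The $\delta_j$ decrease with $j$, so

$$r\|\delta\|^2=\sum_{j<l}\frac{\lambda_j-\lambda_l}{\lambda_j+\lambda_l}(\delta_j-\delta_l)\le\sum_j(r+1-2j)\delta_j\le\|\delta\|\sqrt{r^3/3}.$$

This proves $\omega\le1/3$.

With $B^v=QD_vQ^H$, a second differentiation gives

$$K[v]=(N-r)\operatorname{tr}\big(PD_v(I-P)D_v\big)+2\sum_l\operatorname{tr}\big(R_lD_v(I-R_l)D_v\big)-2\sum_{j,l}p_{jl}p_{lj}B^v_{jj}B^v_{ll}. \tag{23}$$

By permutation symmetry, $EK=\kappa\Pi$ for some $\kappa$, and $EG=\frac{r^2-1}{N^2-1}\Pi$.

To compute $\kappa$, take a unit $v\in\mathcal H$. If $R$ is $P$ or an $R_l$, and $x=\operatorname{tr}R/N$, then $ER_{11}^2=x^2+O(1/N)$ and $E|R_{12}|^2=O(1/N)$. It follows that

$$E\operatorname{tr}\big(RD_v(I-R)D_v\big)=x(1-x)+O(1/N).$$

Here $x=c$ for $P$ and $x=c(1-\delta_l)/2$ for $R_l$. The last sum in (23) has mean $O(1)$, because $E(B^v_{jj})^2\le N^{-2}$. Summing the terms,

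$$\kappa=r\Big(1-c+\frac{c^2(1-\omega)}2\Big)+O(1)\asymp N. \tag{24}$$

**Step 3: concentration.** As functions of $U$, both $u^TKv/N$ and $u^TGv$ are Lipschitz with constant $C\|u\|\|v\|_\infty$. For the traces, this follows from $0\preceq R\preceq I$ and $\|dR\|_F\le2\|dU\|_F$. For the products of diagonal entries, it follows from

$$\sum_j|B^u_{jj}|\le\sqrt N\|u\|,\qquad\sum_j|dB^u_{jj}|\le2\|u\|\,\|dU\|_F,\qquad\|v\|\le\sqrt N\|v\|_\infty.$$

Each $s_n$, and also $\|s\|$, is $2N$-Lipschitz.

Apply (P2) to these functions. Take a union bound over the $2^N$ sign vectors $v$ and a $\frac12$-net of at most $5^N$ unit vectors $u$, and another over coordinate vectors. With probability at least $1-N^{-20}$, for all $v$,

$$\|(K-\kappa\Pi)v\|\le CN\|v\|_\infty,\qquad\|(G-EG)v\|\le C\|v\|_\infty, \tag{25}$$

$$\max_{n,l}|(K-\kappa\Pi)_{nl}|+\|s\|_\infty\le C\sqrt{N\log N},\qquad\|s\|\le CN. \tag{26}$$

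Call this event $\mathcal A$. Split a unit vector $v$ into its entries of modulus above $N^{-1/6}$, whose $\ell^1$ norm is at most $N^{1/6}$, and the rest. Use (26) for the first part and (25) for all terms involving the second. This gives $|(K-\kappa\Pi)[v]|\le CN^{5/6}\sqrt{\log N}$. So on $\mathcal A$, for large $N$,

$$\tfrac12\kappa\Pi\preceq K\preceq2\kappa\Pi. \tag{27}$$

**Step 4: locating the minimizer.** Put $t^*=-s/\kappa\in\mathcal H$ and $\epsilon=\|t^*\|_\infty$. On $\mathcal A$, $\|t^*\|\le C$ and $\epsilon\le C\sqrt{\log N/N}$. Let $\bar K$ be the average Hessian on the segment from $0$ to $t^*$. By (19), (25) and (27),

$$\|\nabla F(t^*)\|=\|(\bar K-K)t^*+(K-\kappa\Pi)t^*\|\le CN\epsilon.$$

On the unit ball of $\mathcal H$ centered at $t^*$, (19) and (27) give $\nabla^2F\succeq\frac12e^{-4}\kappa\Pi$. Thus $F(t)>F(t^*)$ whenever $C\epsilon<\|t-t^*\|\le1$. By convexity,

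$$\|\hat t-t^*\|\le C\epsilon. \tag{28}$$

In particular $\|\hat t\|_\infty\le C\epsilon$, which proves (ii).

**Step 5: the loss.** The map $t\mapsto Xe^{-t}X^H$ is 1-Lipschitz for $d$, because the metric (12) is at most $I$. On $\mathcal A$, Taylor expansion gives

$$\|\log(Qe^{-t^*}Q^H)+B^{t^*}\|_F\le C\epsilon.$$

The traceless part of $B^{t^*}$ has squared norm $G[t^*]$. Together with (25) and (28), this gives

$$d(\widehat M,S)=G[t^*]^{1/2}+O(\epsilon)=\frac{(c+o(1))\|s\|+O(\|s\|_\infty)}\kappa. \tag{29}$$

By (22), $E\|s\|_\infty^2\le C\|b\|^2N^{-3/2}$. The gradient of $\|s\|^2$ with respect to $U$ has norm at most $4\|b\|\|s\|_\infty$, so (P2) gives $\operatorname{Var}\|s\|^2\le C\|b\|^4N^{-5/2}$. Almost surely $b\ne0$, and therefore

$$\|s\|^2=(1+o_P(1))\frac{\|b\|^2}N,\qquad\frac{\|s\|_\infty}{\|s\|}=o_P(1),$$

uniformly in $\Lambda$. Substituting (21) and (24) into (29) proves (7).

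**Step 6: the risk.** On $\mathcal A$ the loss is bounded by a constant. By (7) and $\omega\le1/3$, this event contributes at most $c/(1-c+c^2/3)+o(1)$ to the risk.

For the complement, note that $|\det Q_{k,J}|^2$ has the law of $|\det\Xi_{k,J}|^2/\det(\Xi_k\Xi_k^H)$ with $\Xi$ standard Gaussian. The numerator and the denominator are each products of $k$ independent Gamma variables with shapes in $[1,N]$. By Cauchy–Schwarz, $E|\det Q_{k,J}|^{-1/2}\le(CN)^N$. A sum over the at most $2^N$ pairs $(k,J)$ gives $Ee^{\chi/4}\le(CN)^N$, so $\|\chi\|_4\le CN^2$.

Since $F(\hat t)\le F(0)$ and $d(\widehat M,S)\le\sqrt N\|\hat t\|_\infty$, (20) yields $\|d(\widehat M,S)\|_4\le CN^{9/2}$. The complement of $\mathcal A$ thus contributes at most $CN^9N^{-10}=o(1)$. The lower bound in (4) completes the proof of (iv). ∎

## IV. NUMERICAL ILLUSTRATION

The table evaluates the limits of (4) and (5). No simulation is involved.

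| $m/N$ | 0.1 | 0.5 | 0.8 | 0.9 | 0.99 | $\ge1$ |
|---|---|---|---|---|---|---|
| Lower bound for Tyler's estimator | 0.11 | 1 | 4 | 9 | 99 | undefined |
| Minimax risk, attained by (6) | 0.11 | 0.86 | 1.94 | 2.43 | 2.94 | 3 |

Formula (7) shows that the new estimator does better than the minimax value on easier problems. Take $M=I$.

For $m=N$, the Marchenko–Pastur law turns $\delta_j$ into the function $\sqrt{x^2+4x}-x-1$ of the eigenvalue $x$. Integrating its square gives $\omega\to7-64/(3\pi)\approx0.209$, so the loss tends in probability to about $1.34$.

If $N\to\infty$ and $m/N\to\infty$, the nonzero eigenvalues concentrate around their mean with relative variance asymptotic to $N/m$. Then $\omega\sim N/(4m)$ and the loss is asymptotic to $N/m$. This is also the asymptotic loss of the weights $m/(z_n^HM^{-1}z_n)$, which require knowing $M$.

## V. CONCLUSION

We have determined, to first order as $\min(m,N)\to\infty$, the minimax error for recovering the Wishart matrix behind a centered CES sample. It remains bounded across $N=m$, where the maximal risk of affine equivariant estimators diverges. When $m/N$ is bounded away from zero, a tuning-free change to Tyler's equation attains the optimum and reproduces the hidden SCM in Loewner order, up to scale, for every scatter matrix. Real-valued data, an unknown center and the exact risk over restricted classes of scatter matrices are not treated here.
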